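\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\Ep}[2]{\mathbb{E}_{{#1}}\left[{#2}\right]}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\PPst}[2]{\mathbb{P}\left\{{#1}\ \middle|\ {#2}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\leb}{\textnormal{leb}}
\newcommand{\miss}{\textnormal{miss}}

\title{A short proof of the hardness of\\ approximate conditional coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distribution-free prediction intervals that must cover with probability $1-\alpha$ on every subgroup of probability at least $\delta$. Barber, Cand\`es, Ramdas and Tibshirani showed that such intervals cannot be shorter, on average, than the best intervals obtained by imposing a much stricter marginal guarantee. We give a self-contained proof of their theorem, at full strength, in about one page. It has two steps. First we replace a single $\delta$-fraction of the distribution by an empirical measure, whose support is then a subgroup of probability exactly $\delta$. Next we divide the method's inclusion probabilities by a constant, which produces a marginal oracle with the required coverage and length. The argument also gives a bound for features with small atoms.
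\end{abstract}

\section{Introduction}

Suppose that $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ are i.i.d.\ draws from an unknown distribution $P$ on $\R^d\times\R$. A predictive method uses the first $n$ pairs to assign a set $\Ch_n(x)\subseteq\R$ to each feature vector $x$, with the aim that $\Ch_n(X_{n+1})$ contain the unseen response $Y_{n+1}$.

For example, a courier might quote a delivery window for each parcel. The windows could be right for 95\% of all parcels and yet wrong for every parcel sent to a rural address. To exclude this, we can demand coverage within each subgroup that is not too rare. Following \citet{barber2021limits}, we say that $\Ch_n$ satisfies \emph{$(1-\alpha,\delta)$-conditional coverage}, abbreviated $(1-\alpha,\delta)$-CC, if
\begin{multline}\label{eqn:CC}
\PPst{Y_{n+1}\in\Ch_n(X_{n+1})}{X_{n+1}\in\Xcal}\geq 1-\alpha\\
\textnormal{for every $P$ and every $\Xcal\subseteq\R^d$ with $P_X(\Xcal)\geq\delta$,}
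\end{multline}
where $P_X$ is the marginal distribution of the features.

What does this guarantee cost? The main theorem of \citet{barber2021limits} says that, whenever $P_X$ has no atoms, the cost is essentially that of marginal coverage at level $1-\alpha\delta$, however large $n$ is. Our goal is to prove that theorem more simply.

\subsection{Summary of contributions}

The result is restated as Theorem~\ref{thm:main} and proved in Section~\ref{sec:main}. Like the original argument, ours first extends~\eqref{eqn:CC} to subgroups that depend on the response, and then deduces a bound on length. We simplify both steps.

For the first step, the original proof discretizes both a subgroup and its complement, keeps the two sets of features distinct, and compares two sampling schemes in total variation. We discretize only the subgroup. A finite set of features is null for the remaining part of $P$, so the guarantee applies to it immediately. We then condition a single experiment in two ways.

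For the second step, the original proof integrates over a family of level sets, invokes a theorem on nonatomic measures to cut out a set of probability exactly $\delta$, evaluates an integral of miscoverage rates, proves that the oracle length is convex, and applies Jensen's inequality. We write down one randomized set and compute its miscoverage and its length, in one line each. No result beyond Fubini's theorem is needed.

\subsection{Notation}

We fix $\alpha\in[0,1)$ and $\delta\in(0,1]$; at $\alpha=1$ the lower bound below is zero. Lebesgue measure on $\R$ is written $\leb$, and $t_+=\max\{t,0\}$. Prediction sets need not be intervals, and may use a random seed independent of the data. As usual, all sets and functions are measurable, and the event $y\in\Ch_n(x)$ is jointly measurable in $x$, $y$, the training data and the seed.

The \emph{oracle length} at miscoverage level $\beta$ is
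\begin{equation}\label{eqn:L}
L_P(1-\beta)=\inf\Big\{\EE{\leb(C_P(X))}\ :\ \PP{Y\notin C_P(X)}\leq\beta\Big\},
\end{equation}
where $(X,Y)\sim P$. As in \citet{barber2021limits}, the infimum is over all fixed or randomized prediction sets $C_P$, and these may depend on $P$.

\section{Background}

This section recalls the construction that the lower bound matches, and the earlier work on which we draw. The proof does not rely on any result quoted here.

\subsection{A trivial solution}\label{sec:trivial}

Fix $c\in[0,1]$, and take a method whose marginal miscoverage is at most $c\alpha\delta$ under every distribution. On a subgroup of probability at least $\delta$, its miscoverage is at most $c\alpha$. If we report its output with probability
\[s=\frac{1-\alpha}{1-c\alpha},\]
and the empty set otherwise, then~\eqref{eqn:CC} holds \citep[Lemmas 1 and 2]{barber2021limits}. When the method we start from is as short as the oracle, the resulting expected length is $s\cdot L_P(1-c\alpha\delta)$.

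\subsection{Earlier hardness proofs}

\citet{vovk2012conditional} and \citet{lei2014distribution} proved that exact conditional coverage forces infinite expected length at nonatomic points. \citet{tibshirani2026lens} recently rederived this from a bound of Kraft and Le Cam in hypothesis testing. These arguments alter $P$ on a set of tiny or zero probability, whereas~\eqref{eqn:CC} only constrains sets of probability at least $\delta$.

The closest work to ours is the original proof \citep[Appendix A]{barber2021limits}. Its key lemma states that~\eqref{eqn:CC} implies coverage conditional on any event $(X_{n+1},Y_{n+1})\in\Bcal$ of probability at least $\delta$. The textbook of \citet[Theorem 4.14 and Lemma 4.15]{angelopoulos2026theoretical} presents the theorem by way of the same lemma, and we know of no other route. Our step-by-step comparisons refer to the original proof only.

We take three ideas from \citet{barber2021limits}: to study the probability that a point is included in $\Ch_n$, to cut this probability at its $\delta$-quantile, and to resample from a long random list. Our randomized oracle is the mixture of level sets that is implicit in their use of Jensen's inequality. The remaining devices are also standard. Repeated indices are rare when sampling from a long list \citep{freedman1977remark}. Ties at a quantile can be split by a weight, as in the Neyman--Pearson lemma and in the theory of conditional value-at-risk \citep{rockafellar2002conditional}. Mixture components of a given mass are a familiar model for worst-case subpopulations \citep[see, e.g.,][]{li2024evaluating}.

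\section{Hardness of approximate conditional coverage}\label{sec:main}

We now state the result, which says that no method improves on the best trivial solution.

\begin{theorem}[{\citealp[Theorem 2]{barber2021limits}}]\label{thm:main}
If $\Ch_n$ satisfies $(1-\alpha,\delta)$-CC and $P_X$ has no atoms, then
\[\EE{\leb(\Ch_n(X_{n+1}))}\geq\inf_{c\in[0,1]}\left\{\frac{1-\alpha}{1-c\alpha}\cdot L_P(1-c\alpha\delta)\right\}.\]
\end{theorem}

\noindent Why should this be true? The trivial solution multiplies the inclusion probabilities of a marginal method by a constant $s$. We will run that construction backwards: dividing the inclusion probabilities of $\Ch_n$ by a suitable $s$ yields a marginal method for $P$.

\subsection{A preliminary lemma}

Define the inclusion probability
\[p(x,y)=\PP{y\in\Ch_n(x)},\]
where $\Ch_n$ is trained on $n$ i.i.d.\ draws from $P$.

\begin{lemma}\label{lem:weights}
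Under the assumptions of Theorem~\ref{thm:main}, every function $w:\R^d\times\R\to[0,1]$ with $\Ep{P}{w}=\delta$ satisfies
\[\Ep{P}{wp}\geq(1-\alpha)\delta.\]
\end{lemma}

\noindent We can think of $w$ as a subgroup with fractional membership, which may depend on the response. (The choice $w=\delta\mathbf{1}_{\Bcal}/P(\Bcal)$ recovers the key lemma of the original proof.) We first deduce the theorem, and then prove the lemma.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof_thm}

Let $s\in[0,1]$ be a $\delta$-quantile of $p$ under $P$, so that $P\{p<s\}\leq\delta\leq P\{p\leq s\}$. We can then choose $\gamma\in[0,1]$ so that
\[w=\One{p<s}+\gamma\One{p=s}\]
has mean $\delta$. Since $ws\geq wp$, Lemma~\ref{lem:weights} gives $s\geq1-\alpha>0$. Hence $s=\frac{1-\alpha}{1-c\alpha}$ for some $c\in[0,1]$.

Draw $U\sim\textnormal{Uniform}[0,1]$ independently of $(X,Y)\sim P$, and set
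\[C_P(x)=\{y:p(x,y)>sU\}.\]
This set excludes a given point with probability $(1-p/s)_+=w\cdot(1-p/s)$. By Lemma~\ref{lem:weights},
\[\PP{Y\notin C_P(X)}=\delta-\frac{\Ep{P}{wp}}{s}\leq\delta\left(1-\frac{1-\alpha}{s}\right)=c\alpha\delta.\]
It includes a given point with probability at most $p/s$. By~\eqref{eqn:L} and Fubini's theorem,
\[s\cdot L_P(1-c\alpha\delta)\leq s\cdot\EE{\leb(C_P(X))}\leq\EE{\int_\R p(X,y)\,\mathsf{d}y}=\EE{\leb(\Ch_n(X_{n+1}))},\]
which proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{sec:proof_lem}

Let $P_w$ be the distribution with density $w/\delta$ relative to $P$. We must show that $\Ep{P_w}{1-p}\leq\alpha$.

Draw a list $V_1,\dots,V_M$ i.i.d.\ from $P_w$ and, independently, indices $m_1,\dots,m_{n+1}$ i.i.d.\ uniformly from $\{1,\dots,M\}$. For each $i\leq n$, form the $i$th training point by taking a fresh draw $Z_i\sim P$ and, with probability $w(Z_i)$, replacing it by $V_{m_i}$. Let the test point be $V_{m_{n+1}}$, and let ``$\miss$'' be the event that $\Ch_n$ fails to cover it.

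\emph{First condition on the list.} Let $\Ph_w$ be its empirical distribution, and $\Xcal$ the set of its feature vectors. The $n+1$ points are now independent. The test point has distribution $\Ph_w$, and each training point has distribution
\[Q=(1-w)P+\delta\Ph_w,\]
where $(1-w)P$ is the measure with density $1-w$ relative to $P$. Since $\Xcal$ is finite and $P_X$ has no atoms, this first term puts no mass on $\{X\in\Xcal\}$. Therefore
\[Q_X(\Xcal)=\delta\qquad\textnormal{and}\qquad Q(\,\cdot\mid X\in\Xcal)=\Ph_w.\]
So~\eqref{eqn:CC}, applied to $Q$ and $\Xcal$, says exactly that $\PPst{\miss}{V_1,\dots,V_M}\leq\alpha$.

\emph{Now condition instead on the indices}, and suppose that they are distinct. Then $V_{m_1},\dots,V_{m_{n+1}}$ are i.i.d.\ from $P_w$, so the $n+1$ points are again independent. The test point has distribution $P_w$, and each training point has distribution $(1-w)P+\delta P_w=P$. The probability of a miss is thus $\Ep{P_w}{1-p}$.

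Combining the two calculations,
\begin{equation}\label{eqn:two_ways}
\alpha\geq\PP{\miss}\geq\PP{m_1,\dots,m_{n+1}\textnormal{ are distinct}}\cdot\Ep{P_w}{1-p}.
\end{equation}
As $M\to\infty$ the indices are distinct with probability tending to one, and the lemma follows.\qed

\subsection{Features with small atoms}

The proof of Theorem~\ref{thm:main} is now complete. It used the absence of atoms only once, to see that $\Xcal$ is null. If we bound the probability of $\Xcal$ instead, we obtain a version for discrete features. (For exact conditional coverage, small atoms are treated by \citealp[Section 7.1]{duchi2024predictive}.)

\begin{corollary}\label{cor:atoms}
Let $\Ch_n$ satisfy $(1-\alpha,\delta)$-CC, and suppose that $P_X(\{x\})\leq\epsilon$ for all $x$. For an integer $M>n$, set
\[\alpha'=\alpha\cdot\frac{1+M\epsilon/\delta}{\prod_{j=1}^n(1-j/M)}.\]
If $\alpha'<1$, then the bound of Theorem~\ref{thm:main} holds with $\alpha'$ in place of $\alpha$.
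\end{corollary}

\noindent The proof is in the Appendix. When $0<n\sqrt{\epsilon/\delta}\leq1/2$, taking $M=\lceil n\sqrt{\delta/\epsilon}\,\rceil$ gives $\alpha'=\alpha\big(1+\mathcal{O}(n\sqrt{\epsilon/\delta})\big)$. Thus the hardness persists when all atoms are much smaller than $\delta/n^2$.

\section{Discussion}

The proof shows that the trivial solution is contained in every valid method, in the following sense. For each $P$ with nonatomic features, there are a constant $c\in[0,1]$ and a randomized set $C_P$, with marginal miscoverage at most $c\alpha\delta$ under $P$, such that
\[\PP{y\in\Ch_n(x)}\geq\frac{1-\alpha}{1-c\alpha}\cdot\PP{y\in C_P(x)}\quad\textnormal{for all }(x,y).\]
Theorem~\ref{thm:main} is the integral of this inequality. The same argument therefore applies when length is replaced by any $\sigma$-finite measure on the response space, such as counting measure in classification.

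One question left open is whether the scale $\delta/n^2$ in Corollary~\ref{cor:atoms} can be improved. It comes from discarding every outcome with a repeated index, which costs nothing in the nonatomic limit but may be wasteful for discrete features.

\appendix
\section{Proof of Corollary~\ref{cor:atoms}}

Run the experiment of Section~\ref{sec:proof_lem} with the given $M$. For any list we have $\delta\leq Q_X(\Xcal)\leq\delta+M\epsilon$, and the restriction of $Q$ to $\{X\in\Xcal\}$ dominates $\delta\Ph_w$. Hence, by~\eqref{eqn:CC},
\[\delta\cdot\PPst{\miss}{V_1,\dots,V_M}\leq\mathbb{P}_{Q^{n+1}}\left\{Y_{n+1}\notin\Ch_n(X_{n+1}),\ X_{n+1}\in\Xcal\right\}\leq\alpha(\delta+M\epsilon).\]
So~\eqref{eqn:two_ways} holds with $\alpha(1+M\epsilon/\delta)$ on its left side. The indices are distinct with probability $\prod_{j=1}^n(1-j/M)$, which gives $\Ep{P_w}{1-p}\leq\alpha'$. This is the conclusion of Lemma~\ref{lem:weights} with $\alpha'$ in place of $\alpha$, and Section~\ref{sec:proof_thm} uses the assumptions on $\Ch_n$ and $P$ only through that conclusion.\qed

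\end{document}
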